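# Sharp Visit Thresholds for Subgroup Identification in Additive Mixed Effect Models with Diffusion Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bo and Zhang (2021) proposed an additive mixed effect model in which every covariate has its own latent subgroups. We determine how many visits per subject are needed to recover these subgroups exactly when the covariates move continuously. We assume independent stationary reflecting diffusions as covariates, normal errors, finitely many fixed smooth curves, subgroups of proportional size, and a random intercept, possibly with random polynomial terms, having a positive continuous density. For $n$ subjects followed for a time $1\le L=o(\log n)$, the threshold for visits scheduled in advance is $C(\log n)^{\kappa+1}/L^{\kappa}$. Here $\kappa$, assumed finite, is the highest order of contact between two subgroup curves after the random effects are removed. The exact constant $C$ is given by the ground state energy of an oscillator. With a random intercept and fixed follow-up, the threshold has order $\log^2n$ if no two curves are parallel at any point, and at least $\log^3n$ otherwise. A penalized spline $k$-means estimator attains it without knowing the curves or the numbers of subgroups.

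## 1 Introduction

Subgroup analysis of longitudinal data assigns each patient to a class with its own regression relationship. Since the assignment rests on that patient's record, a basic design question is how many visits the record must contain. Bo and Zhang (2021), building on the spline clustering method of Abraham et al. (2003), allow a separate partition of the subjects on each covariate of an additive mixed effect model. Their Theorem 3 asserts exact recovery as the number $T$ of visits grows, but does not relate $T$ to the number $n$ of subjects.

Consistent classification in panel data has been studied by Bonhomme and Manresa (2015) for linear models and by Vogt and Linton (2017, 2020) for nonparametric curves. Dzemski and Okui (2020) allow some units to be misclassified. These papers give sufficient conditions under independence or weak dependence across periods. Sharp results are available for normal mixtures. Centres at distance $\Delta$ give a misclassification rate $\exp\{-(1+o(1))\Delta^2/8\sigma^2\}$ when they can be estimated accurately (Lu and Zhou, 2016), and the exact recovery threshold for two components is known (Ndaoud, 2022). As $\Delta^2$ is typically proportional to $T$, this suggests that order $\log n$ visits are enough.

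Biomarkers, such as those in the liver disease application of Bo and Zhang, are not drawn afresh at each visit. More frequent visits only sample the same trajectory more finely. Such infill designs have been studied for the estimation of a regression slope (Bolin and Wallin, 2024; Datta and Stein, 2025), but we know of no recovery threshold for them. They create a new obstacle. Among many subjects, a few have a covariate that stays near a point where a random effect almost cancels the gap between two subgroup curves. These subjects determine the threshold.

We make three contributions, all for diffusion covariates under the conditions of Section 3. First, we prove a lower bound of order $(\log n)^{\kappa+1}/L^\kappa$, with an explicit constant, for every procedure and every schedule fixed in advance. Second, we attain this constant, and the optimal misclassification exponent, with equally spaced visits and unknown curves. Third, we show that scheduling visits in response to the covariates cannot improve the order.

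The link between confined paths and ground states is due to Kac (1949) and Donsker and Varadhan (1975), and we use the localization method described by Simon (1983). With a random intercept only, our variational problem is the one that arises for magnetic Schrödinger operators. Its constants for contact orders one and two are known from that theory (Montgomery, 1995; Fournais and Helffer, 2010).

Section 2 gives the model and the estimator, and Section 3 the results. Section 4 works out three examples, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Methods

### 2.1 The model

Subject $i$ has covariate paths $X_{ij}(s)\in[0,1]$, for $0\le s\le L$ and $j=1,\ldots,p$, where $L\ge1$. Unless stated otherwise, visits take place at times $t\tau$, where $\tau=L/T$ and $t=1,\ldots,T$. Writing $X_{itj}$ for the value at visit $t$, we assume

$$
Y_{it}=S_i'\beta+\sum_{j=1}^p f_{z_{ij}j}(X_{itj})+Z_{it}'b_i+\varepsilon_{it},\qquad i=1,\ldots,n. \tag{1}
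$$

The $S_i$ are fixed baseline covariates. The labels $z_{ij}\in\{1,\ldots,m_j\}$ are unknown and nonrandom, and they define a partition $\Omega_j$ of the subjects for each $j$.

The vector $Z_{it}=Z(X_{it})$ consists of $1$ and the powers $X_{itj}^u$, $1\le u<q_j$, $j\le p$. Thus $q_1=\cdots=q_p=1$ gives a random intercept, and $q_j=2$ adds a random slope on covariate $j$. Let $\mathcal P_q$ denote the polynomials of degree less than $q$.

For a label vector $z=(z_1,\ldots,z_p)$, put $F_z(x)=\sum_jf_{z_jj}(x_j)$. For a function $F$, let $F(X_i)\in\mathbb R^T$ be its vector of values at the visits of subject $i$. The distance $\operatorname{err}(\Omega,\Omega')$ between two partitions is the smallest fraction of subjects whose removal makes them agree. It is a metric.

### 2.2 Subgroup identification algorithm

Fix an integer smoothness $r$ and an upper bound $\bar m$ on the $m_j$. Let $\mathcal S$ be the splines of degree $r-1$ with $J=\lceil T^{1/(2r)}\rceil$ equal knot intervals. Let $\mathcal S_0\subset\mathcal S$ consist of those whose B-spline coefficients are multiples of $1/T$ in $[-T,T]$.

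A *candidate* $G$ is a list of $m_j(G)\le\bar m$ curves from $\mathcal S_0$ for each $j$. Its sums $G_z$ are defined like $F_z$. Let $M_i$ be the projection onto the orthogonal complement of the columns of $(Z_{i1},\ldots,Z_{iT})'$. It removes both the random effects and $S_i'\beta$.

**Algorithm 1.**

1. Choose the candidate $\widehat G$ that minimizes
$$
\sum_{i=1}^n\min_z\|M_i\{Y_i-G_z(X_i)\}\|^2+n\log T\sum_{j=1}^pm_j(G). \tag{2}
$$
2. Give subject $i$ the label vector $\hat z_i$ attaining its inner minimum for $\widehat G$.
3. Return $\hat m_j=m_j(\widehat G)$ and the resulting partitions $\widehat\Omega_j$.

Ties are broken in a fixed order. There are $e^{O(J\log T)}$ candidates, so exhaustive search takes $ne^{O(J\log T)}$ operations.

## 3 Asymptotic properties

We state the results for covariate 1; the others follow by symmetry. Write $q=q_1$ and $\mathcal D=\{f_{k1}-f_{l1}:k\ne l\}$. Define the *order of contact* by

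$$
\kappa(d,x)=\min\{u\in\{q,\ldots,r\}:d^{(u)}(x)\ne0\},\qquad \kappa=\max_{d\in\mathcal D,\;x\in[0,1]}\kappa(d,x),
$$

with $\min\emptyset=\infty$. Limits are taken as $n\to\infty$. The number of visits, the follow-up and the labels may depend on $n$, while $p$, the curves and the distributions below are fixed.

**(C1)** The curves belong to $C^r[0,1]$, with $r\ge\max(2,q_1,\ldots,q_p)$. No two curves on covariate $j$ differ by an element of $\mathcal P_{q_j}$. Also $m_j\le\bar m$ and $m_1\ge2$.

**(C2)** The $X_{ij}$ are independent stationary diffusions on $[0,1]$, reflected at the endpoints, with generators $\psi\mapsto(a_jg_j\psi')'/(2g_j)$. The local variance $a_j$ and the stationary density $g_j$ are smooth and positive on $[0,1]$.

**(C3)** The errors are independent $N(0,\sigma^2)$. The $b_i$ are independent with a common positive continuous density. Errors, random effects and covariates are mutually independent.

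**(C4)** Every subgroup on every covariate has at least $\pi_0n$ members, where $0<\pi_0<1/\max_jm_j$.

**(C5)** The order of contact $\kappa$ is finite.

**(C6)** $L=o(T)$ and $T\le n$.

By (C2), the design points have densities bounded above and below, as in condition (A3) of Bo and Zhang. We do not impose their bound on the eigenvalues of the response covariance, which, read uniformly in $T$, would exclude a random intercept. Condition (C4) allows any overlap between the partitions.

Write $a=a_1$ and $g=g_1$, and define the ground state energy

$$
\mu_{q,\kappa}=\inf_{Q\in\mathcal P_q}\ \inf_{\phi\in H^1(\mathbb R),\ \int\phi^2=1}\ \int\Big[\phi'(y)^2+\Big\{\frac{y^\kappa}{\kappa!}-Q(y)\Big\}^2\phi(y)^2\Big]dy. \tag{3}
$$

Define $\mu^+_{q,\kappa}$ in the same way on $[0,\infty)$, with no boundary condition. Let $\mu(x)$ equal $\mu_{q,\kappa}$ for $0<x<1$ and $\mu^+_{q,\kappa}$ for $x\in\{0,1\}$. Finally, set

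$$
\Gamma=\inf_{(d,x):\,\kappa(d,x)=\kappa}\mu(x)\big\{a(x)^\kappa d^{(\kappa)}(x)^2\big\}^{1/(\kappa+1)},
$$

$$
I_n=\frac\Gamma2\Big(\frac{L^\kappa T}{4\sigma^2}\Big)^{1/(\kappa+1)},\qquad T^*=4\sigma^2\Big(\frac2\Gamma\Big)^{\kappa+1}\frac{(\log n)^{\kappa+1}}{L^\kappa}.
$$

Lemma 1 shows that $\Gamma>0$. Note that $I_n=(T/T^*)^{1/(\kappa+1)}\log n$. Below, maxima and minima over labels range over the arrays satisfying (C4), and $\epsilon>0$ is fixed.

**Theorem 1.** *Assume (C1)–(C6). Let each subject have at most $T$ visits, at arbitrary nonrandom times in $[0,L]$. Every estimator $\widetilde\Omega_1$ satisfies*

$$
\max_{\rm labels}E\operatorname{err}(\widetilde\Omega_1,\Omega_1)\ge e^{-(1+o(1))I_n}.
$$

*If $T\le(1-\epsilon)T^*$, then $\min_{\rm labels}P(\widetilde\Omega_1=\Omega_1)\to0$. This holds even if the estimator is given the curves, $\beta$, all distributions, the complete covariate paths and the labels on the other covariates.*

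**Remark 1.** Since $\kappa\ge q\ge1$, order $\log n$ visits never suffice when $L=o(\log n)$. With fixed follow-up, at least order $(\log n)^{q+1}$ are needed.

**Theorem 2.** *Assume (C1)–(C6), with equally spaced visits. For some $c>0$ and all large $n$, Algorithm 1 gives $\hat m_j=m_j$ for all $j$ with probability at least $1-e^{-cn}$, and*

$$
\max_{\rm labels}E\operatorname{err}(\widehat\Omega_1,\Omega_1)\le e^{-(1-o(1))I_n}.
$$

*If $T\ge(1+\epsilon)T^*$, then $\min_{\rm labels}P(\widehat\Omega_1=\Omega_1)\to1$. If $T=O(T^*)$, the algorithm takes $n^{1+o(1)}$ operations. The assumptions on $b_i$ are not needed.*

**Remark 2.** When $L=o(\log n)$, the value $T^*$ lies in the range (C6). It is then a sharp threshold, and equal spacing is asymptotically optimal among schedules fixed in advance. Doubling the follow-up divides the threshold by $2^\kappa$. The threshold does not involve the $L_2$ distances between the curves or the variance of the random effects. Nor does it involve the other covariates, even if their partitions cannot be recovered.

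**Theorem 3.** *Assume (C1)–(C4) and $L=o(\log n)$. Let each subject have at most $T$ visits in $[0,L]$, at times that are arbitrary measurable functions of the complete covariate paths. Then $\min_{\rm labels}P(\widetilde\Omega_1=\Omega_1)\to0$ for every estimator in either of the following cases:*

*(a) (C5) holds and $T\le c_0T^*$, for a constant $c_0>0$ that does not depend on the schedule;*

*(b) some $d\in\mathcal D$ agrees with an element of $\mathcal P_q$ on an interval of positive length, and $T$ is arbitrary.*

**Remark 3.** By (a), visits triggered by the covariates can save at most a constant factor. By (b), condition (C5) cannot be dropped. If two curves are parallel on an interval, no number of visits gives exact recovery, however different the curves are elsewhere.

## 4 Examples

We evaluate $T^*$ for curves from the simulations of Bo and Zhang. The covariate is reflected Brownian motion ($a=g=1$), so it has the same uniform marginal distribution as theirs.

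Three values of (3) are classical. The harmonic oscillator gives $\mu_{1,1}=1$. The de Gennes constant is $\mu_{1,1}^+=\Theta_0\approx0.59$ (Fournais and Helffer, 2010). The Montgomery constant is $\mu_{1,2}=\nu_0\approx0.57$ (Helffer, 2010).

***Case I.*** Take the lines $3x-1.5$ and $-5x+2.5$, with a random intercept. Then $\kappa=1$ and $\Gamma=8\Theta_0$, attained at the ends of the covariate range. Hence

$$
T^*=\frac{\sigma^2\log^2n}{4\Theta_0^2L}.
$$

***Case II.*** Take $2\sin\pi x$ and $2\cos\pi x$, up to additive constants, with a random intercept. The curves are parallel only at $x=3/4$, where $(d'')^2=8\pi^4$. Hence $\kappa=2$ and

$$
T^*=\frac{4\sigma^2\log^3n}{\pi^4\nu_0^3L^2}.
$$

This is not an exceptional configuration. By Rolle's theorem, $\kappa\ge2$ whenever two curves cross twice.

***Case III.*** Add a random slope to Case II. Now $d''$ vanishes only at $x=1/4$, where $(d''')^2=8\pi^6$. Hence $\kappa=3$ and

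$$
T^*=\frac{8\sigma^2\log^4n}{\pi^6\mu_{2,3}^4L^3}.
$$

## 5 Discussion

With diffusion covariates, exact recovery depends on the local contact between subgroup curves and on the random effects included in the model. Longer follow-up and more frequent visits trade off through the product $L^\kappa T$.

The results are first-order asymptotics for fixed curves, and Algorithm 1 is meant to establish attainability rather than for routine use. Normality enters the constant. Independence between covariates is used to show that the other partitions do not affect the threshold. Dependent covariates, subgroups on time itself, and the sharp constant for covariate-dependent schedules are not treated here.

## Appendix

Positive constants $c,C$ may change from line to line. They do not depend on $n$, $T$, $L$ or the labels. We drop the index $i$ when only one subject is involved. We use three standard facts.

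**Diffusions** (Davies, 1989). The semigroup $P_s$ of covariate 1 is self-adjoint on $L_2(g)$, whose inner product and norm we write as $\langle\cdot,\cdot\rangle_g$ and $\|\cdot\|_g$. Its Dirichlet form is $\mathcal E(\psi)=\frac12\int a\psi'^2g$ on $H^1[0,1]$. The transition density of each covariate at lag $s$ is at most $C(1+s^{-1/2})$. For each $s_0>0$, it is bounded away from zero uniformly in $s\ge s_0$.

**Splines** (de Boor, 1978). For large $T$, each $f_{kj}$ has an approximant $f^*_{kj}\in\mathcal S_0$ with $\|f^*_{kj}-f_{kj}\|_\infty\le CT^{-1/2}$. Every $u\in\mathcal S$ satisfies $\|u\|_\infty^2\le CJ\|u\|_2^2$.

**Remez inequality.** Let $Q\ne0$ be a polynomial of bounded degree on a fixed cube, and let $|Q|_*$ be its largest absolute coefficient. For some $\gamma>0$, the set $\{|Q|\le\delta|Q|_*\}$ has measure at most $C\delta^\gamma$.

Here is a consequence. Suppose $\phi\in H^1[0,A]$ satisfies $\int\phi^2=1$ and $\int\phi'^2\le B$. Then $\phi$ has a bounded Hölder constant, so $\phi^2$ is bounded below on an interval of length bounded below. Hence there is $\delta=\delta(A,B,\kappa)>0$ such that, for all $Q$ of degree at most $\kappa$,

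$$
\operatorname{meas}\{y\in[0,A]:\phi(y)^2\ge\delta,\ |Q(y)|\ge\delta|Q|_*\}\ge\delta. \tag{4}
$$

For fixed $\theta>0$, put

$$
h=(\tau/2\theta)^{1/(2\kappa+2)},\qquad\omega=\theta h^{2\kappa}=\frac{\tau}{2h^2}.
$$

Under (C1), (C5) and (C6), we have $h\to0$ and

$$
\Gamma T\omega=(8\sigma^2\theta)^{1/(\kappa+1)}I_n,\qquad J\log T=o(T\omega),\qquad T\omega=o(T). \tag{5}
$$

The middle relation uses $L\ge1$ and $2r>\kappa+1$, which follows from $\kappa\le r$ and $r\ge2$.

**Lemma 1.** *Under (C1), (C2) and (C5), $\Gamma>0$, and the following hold as $\tau\to0$.*

*(a) Let $\ell$ be the infimum of*
$$
\tau\mathcal E(\psi)+\big\langle\psi,(1-e^{-\theta(d-Q)^2})\psi\big\rangle_g
$$
*over $d\in\mathcal D$, $Q\in\mathcal P_q$ and $\|\psi\|_g=1$. Then $\liminf\ell/\omega\ge\Gamma$.*

*(b) For each $\eta>0$ there are $d\in\mathcal D$, polynomials $Q_h\in\mathcal P_q$ with bounded coefficients, and functions with $\|\psi_h\|_g=1$, such that eventually*
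$$
\tau\mathcal E(\psi_h)+\theta\big\langle\psi_h,(d-Q_h)^2\psi_h\big\rangle_g\le(\Gamma+\eta)\omega .
$$

*Proof.* Split the domain in (3) into unit intervals. On each of them, either $\int\phi'^2\ge\int\phi^2$, or (4) bounds the potential term below by $c\int\phi^2$, because translation preserves the leading coefficient $1/\kappa!$. Summing shows that $\mu_{q,\kappa}$ and $\mu^+_{q,\kappa}$ are positive.

By maximality of $\kappa$, the pairs with $\kappa(d,x)=\kappa$ are exactly those with $d^{(u)}(x)=0$ for $q\le u<\kappa$. They form a compact set on which $d^{(\kappa)}\ne0$. Thus $\Gamma>0$.

For such a pair $(d,x_0)$, rescaling $y$ in (3) gives

$$
\inf_{Q\in\mathcal P_q,\ \int\phi^2=1}\int\Big[a(x_0)\phi'^2+\Big\{\frac{d^{(\kappa)}(x_0)y^\kappa}{\kappa!}-Q\Big\}^2\phi^2\Big]=\mu(x_0)\{a(x_0)^\kappa d^{(\kappa)}(x_0)^2\}^{1/(\kappa+1)}. \tag{6}
$$

The domain is $\mathbb R$, $[0,\infty)$ or $(-\infty,0]$ according as $x_0$ is interior, $0$ or $1$.

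(b) Choose $(d,x_0)$, $Q$ and a compactly supported $\phi$ for which the integral in (6) is less than $\Gamma+\eta$. Let $\psi_h$ be proportional to $\phi((x-x_0)/h)$. Let $Q_h$ be the Taylor polynomial of $d$ at $x_0$ of degree $q-1$, plus $h^\kappa Q((x-x_0)/h)$. Its coefficients are bounded since $q\le\kappa$. By Taylor's theorem and continuity of $a$ and $g$, the expression in (b), divided by $\omega$, converges to the chosen integral.

(a) Put $w_h(u)=(1-e^{-\omega u^2})/\omega$. This function increases in $|u|$ and converges to $u^2$ locally uniformly. The ratio $\ell/\omega$ is the infimum of

$$
R(\psi)=\|\psi\|_g^{-2}\int\big[h^2a\psi'^2+w_h\{h^{-\kappa}(d-Q)\}\psi^2\big]g .
$$

Fix $A\ge1$. Take Lipschitz functions $\chi_k$, each supported in an interval of length $Ah$, with $\sum\chi_k^2=1$ and $\sum\chi_k'^2\le C/(Ah)^2$. Since

$$
\sum_k\{(\chi_k\psi)'\}^2=\psi'^2+\psi^2\sum_k\chi_k'^2,
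$$

some nonzero $\chi_k\psi$ has $R(\chi_k\psi)\le R(\psi)+C/A^2$. As $A$ is arbitrary, it suffices to prove $\liminf R(\psi_h)\ge\Gamma$ when $\psi_h$ is supported in an interval $[x_h,x_h+Ah]\subset[0,1]$. The polynomial $Q$ may depend on $h$. Passing to a subsequence, we may assume that $R(\psi_h)$ is bounded, $d$ is fixed and $x_h\to x_0$.

Uniformly for $y\in[0,A]$,

$$
h^{-\kappa}(d-Q)(x_h+hy)=\widetilde Q_h(y)+o(1),
$$

where $\widetilde Q_h$ has degree at most $\kappa$. For $q\le u\le\kappa$, its coefficient of $y^u$ is $h^{u-\kappa}d^{(u)}(x_h)/u!$.

Apply (4) to the rescaled and normalized $\psi_h$. If $|\widetilde Q_h|_*$ were unbounded, the potential term of $R(\psi_h)$ would be unbounded. So the coefficients are bounded, and $w_h$ may be replaced by the square with error $o(1)$. Moreover,

$$
d^{(u)}(x_h)=O(h^{\kappa-u}),\qquad q\le u<\kappa,
$$

which gives $\kappa(d,x_0)=\kappa$.

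If $\kappa>q$, the case $u=\kappa-1$ and $d^{(\kappa)}(x_0)\ne0$ imply $x_h-x_0=O(h)$. The same conclusion holds along any subsequence on which the supporting interval contains $0$ or $1$. In these cases, use the variable $y=(x-x_0)/h$ and extend $\psi_h$ by zero to the domain in (6). Expansion at $x_0$ shows that $R(\psi_h)$ is at least the value in (6), minus $o(1)$.

In the remaining case, $\kappa=q$ and the supporting interval lies in $(0,1)$. Then $\psi_h$ extends by zero to the line and $\kappa(d,x_h)=\kappa$. Applying (6) at the interior point $x_h$ again gives $R(\psi_h)\ge\Gamma-o(1)$. ∎

**Lemma 2.** *Assume (C2). Let $W\ge0$ be continuous on $[0,1]$, and put*
$$
\lambda=\inf_{\|\psi\|_g=1}\{\mathcal E(\psi)+\langle\psi,W\psi\rangle_g\}.
$$
*For every nonrandom measure $\nu$ on $[0,L]$ of mass at most $L$, the path $X_1$ of covariate 1 satisfies*
$$
E\exp\Big\{-\int W(X_1(s))\,\nu(ds)\Big\}\ge\frac{c\,e^{-\lambda L}}{1+\lambda},
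$$
*where $c$ depends only on $a$ and $g$.*

*Proof.* Let $\psi\ge0$ attain the infimum. The Sobolev inequality gives $\|\psi\|_\infty^2\le C(1+\lambda)$. By the Feynman–Kac formula and reversibility,

$$
\psi(X_1(0))\,\psi(X_1(L))\exp\Big\{\lambda L-\int_0^LW(X_1(s))\,ds\Big\}
$$

is the density of a probability measure under which every $X_1(s)$ has density $\psi^2g$. Write $\widetilde E$ for expectation under this measure. The expectation in the lemma is at least

$$
\|\psi\|_\infty^{-2}e^{-\lambda L}\,\widetilde E\exp\Big\{\int_0^LW(X_1(s))\,ds-\int W(X_1(s))\,\nu(ds)\Big\}.
$$

The last exponent has nonnegative mean, so Jensen's inequality completes the proof. ∎

**Lemma 3.** *Assume (C1), (C2), (C5) and (C6), with equally spaced visits. Let $D=F_z-F_{z'}$, where $z_1\ne z_1'$. For fixed $\theta>0$,*
$$
E\exp\{-\theta\|MD(X)\|^2\}\le\exp\{-(\Gamma-o(1))T\omega\}.
$$

*Proof.* Let $v$ be the dimension of $Z_t$, and put $H(b)=\sum_t\{D(X_t)-Z_t'b\}^2$ for $b\in\mathbb R^v$. Fix $b$ and condition on covariates $2,\ldots,p$. Since $\mathcal P_q$ contains the constants,

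$$
\theta H(b)=\sum_tV_t(X_{t1}),\qquad V_t=\theta(d-Q_t)^2,
$$

for some $d\in\mathcal D$ and $Q_t\in\mathcal P_q$. The conditional expectation of $e^{-\theta H(b)}$ is $\langle1,K_1\cdots K_T1\rangle_g$, where $K_t=P_{\tau/2}e^{-V_t}P_{\tau/2}$ is self-adjoint and nonnegative definite.

Take $\|\phi\|_g=1$ and put $\psi=P_{\tau/2}\phi$. The spectral theorem and $(1+u)e^{-u}\le1$ give $\|\psi\|_g^2+\tau\mathcal E(\psi)\le1$. Therefore

$$
\langle\phi,K_t\phi\rangle_g=\|\psi\|_g^2-\langle\psi,(1-e^{-V_t})\psi\rangle_g\le1-\ell\|\psi\|_g^2\le1-\ell\langle\phi,K_t\phi\rangle_g .
$$

So $K_t$ has norm at most $(1+\ell)^{-1}$, and

$$
Ee^{-\theta H(b)}\le(1+\ell)^{-T}\quad\text{for every }b. \tag{7}
$$

We need a stronger bound for large $\|b\|$. By the Remez inequality, the set of $x\in[0,1]^p$ with $|Z(x)'b|\le\|b\|^{1/2}$ has measure at most $C\|b\|^{-\gamma/2}$. The function $D$ is bounded, and the conditional density of $X_t$ given earlier visits is at most $CT^{p/2}$. Hence, for a large constant $A$ and $\|b\|>T^A$,

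$$
E\big[e^{-\theta\{D(X_t)-Z_t'b\}^2}\mid\text{earlier visits}\big]\le CT^{p/2}\|b\|^{-\gamma/2}\le\|b\|^{-\gamma/4}.
$$

It follows that $Ee^{-\theta H(b)}\le\|b\|^{-\gamma T/4}$ in this region. Its integral over the region is at most $e^{-T}$ for large $T$.

If $\hat b$ minimizes $H$, then $H(b)\le\|MD(X)\|^2+vT\|b-\hat b\|^2$. Integrating over $b$ and using (7), we obtain

$$
Ee^{-\theta\|MD(X)\|^2}\le CT^{v/2}\int Ee^{-\theta H(b)}\,db\le T^C\{(1+\ell)^{-T}+e^{-T}\}.
$$

Now apply Lemma 1(a) and (5). ∎

For an additive function $D=\sum_jd_j(x_j)$, let $u_j$ be the residual of $d_j$ after projection onto $\mathcal P_{q_j}$ in $L_2[0,1]$. Put $|D|_\circ^2=\sum_j\|u_j\|_2^2$. Since each $u_j$ has mean zero, $|D|_\circ$ is the distance in $L_2([0,1]^p)$ from $D$ to the span of the coordinates of $Z$.

**Lemma 4.** *Assume (C1) and (C2), with equally spaced visits. For each integer $K$ there is $c>0$ such that, for large $T$ and any additive functions $D_1,\ldots,D_K$ with components in $\mathcal S$,*
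$$
P\big(\|MD_k(X)\|^2\ge cT|D_k|_\circ^2\ \text{ for all }k\big)\ge c .
$$

*Proof.* Take $K$ consecutive blocks of $\lfloor T/K\rfloor$ visits, and put

$$
\xi_k=\frac1T\min_b\sum_{t\in\text{block }k}\{D_k(X_t)-Z_t'b\}^2\le\frac1T\|MD_k(X)\|^2.
$$

By the Markov property, it suffices to show that $P(\xi_k\ge c|D_k|_\circ^2)\ge c$, conditionally on any state one step before the block. We work under this conditioning, drop $k$, and assume $|D|_\circ>0$.

Form Gram matrices over the block, with normalization $1/T$. The Gram determinant of $(Z,D)$ equals $\xi$ times that of $Z$. The latter is at most one by Hadamard's inequality. The Cauchy–Binet formula therefore gives

$$
\xi\ge T^{-v-1}\sum_{t_0<\cdots<t_v}\Big(\det\big[(Z_{t_u}',D(X_{t_u}))\big]_{u=0}^v\Big)^2 .
$$

At least $cT^{v+1}$ of these tuples have all gaps at least $cT$, including the gap from the start of the block. Since $L\ge1$, their covariate values have a joint density bounded below. The Lebesgue integral of the squared determinant is $(v+1)!$ times the Gram determinant of $(Z,D)$ in $L_2([0,1]^p)$. This is a positive constant times $|D|_\circ^2$. Thus $E\xi\ge c|D|_\circ^2$.

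On the other hand, $\xi\le p\sum_jT^{-1}\sum_tu_j(X_{tj})^2$. The transition density of one covariate over $t$ steps is at most $C(T/t)^{1/2}$. Separating off-diagonal and diagonal terms gives

$$
E\xi^2\le C\sum_j\big\{\|u_j\|_2^4+T^{-1}\|u_j\|_\infty^2\|u_j\|_2^2\big\}\le C|D|_\circ^4,
$$

because $u_j\in\mathcal S$ and $J\le T$. The Paley–Zygmund inequality finishes the proof. ∎

**Proof of Theorem 1.** Fix $\eta>0$ and put $\theta=(1+\eta)/(8\sigma^2)$. Take $d=f_{k1}-f_{l1}$ and $Q_h$ from Lemma 1(b).

Set aside $n'=\lfloor cn\rfloor<\pi_0n$ free subjects. For small $c$, the labels of the remaining subjects can be fixed so that they alone satisfy (C4). Give the free subjects independent uniform labels in $\{k,l\}$ on covariate 1, and fix all their other labels. Under this prior, and given the paths, the free subjects form independent binary testing problems.

Let $\varphi$ be the density of $b_i$, and define $b^*$ by $Z(x)'b^*=Q_h(x_1)$. Since $b^*$ is bounded,

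$$
\int\min\{\varphi(b),\varphi(b+b^*)\}\,db\ge c.
$$

Compare label $k$ and random effect $b$ with label $l$ and random effect $b+b^*$. The two mean vectors differ by the values of $d-Q_h$. Integrating the overlap of the two normal densities over $b$ shows that the Bayes error for subject $i$, given the paths, is at least

$$
c\,\Phi\Big(-\frac1{2\sigma}\Big\{\sum_t(d-Q_h)(X_{it1})^2\Big\}^{1/2}\Big)\ge c_\eta\exp\Big\{-\theta\sum_t(d-Q_h)(X_{it1})^2\Big\}. \tag{8}
$$

Here $\Phi$ is the standard normal distribution function.

Apply Lemma 2 with $W=\theta(d-Q_h)^2/\tau$, and with $\nu$ placing mass $\tau$ at each visit. Lemma 1(b) gives $\lambda L\le(\Gamma+\eta)T\omega$. By (5), the unconditional Bayes error is at least

$$
p_n=\exp\{-(1+\eta/\Gamma)(1+\eta)^{1/(\kappa+1)}I_n-o(I_n)\}.
$$

Distinct free labels give distinct partitions. So the average probability of exact recovery is at most $(1-p_n)^{n'}$. If $T\le(1-\epsilon)T^*$ and $\eta$ is small enough, then $n'p_n\to\infty$. This proves the second assertion.

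Two partitions in this family whose labels differ on $u$ subjects are at distance $u/n$. Indeed, deleting fewer than $u$ subjects leaves one of those $u$ subjects and a fixed member of group $k$, and the partitions disagree on this pair. Replacing $\widetilde\Omega_1$ by a nearest member of the family at most doubles its loss. Its average loss is therefore at least $n'p_n/(2n)$. As $\eta$ is arbitrary, the first assertion follows. ∎

**Proof of Theorem 2.** *Step 1: the overall fit.* For a candidate $G$ and a labelling $(z_i')$, let $\Delta$ stack the vectors $M_i(G_{z_i'}-F_{z_i})(X_i)$. Given the covariates, the normal Chernoff bound yields

$$
P\big(2|\varepsilon'\Delta|>\|\Delta\|^2/2+x\big)\le2e^{-x/(4\sigma^2)}.
$$

There are $e^{O(n)}$ choices of candidate and labelling. With probability at least $1-e^{-n}$, all of them satisfy $2|\varepsilon'\Delta|\le\|\Delta\|^2/2+Cn$.

Let $\widehat\Delta$ correspond to the output of Algorithm 1. Let $\Delta^*$ correspond to the curves $f^*_{kj}$ with the true labels, so that $\|\Delta^*\|^2\le Cn$. Comparing the two in (2) gives

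$$
\tfrac12\|\widehat\Delta\|^2+n\log T\sum_j(\hat m_j-m_j)\le Cn .
$$

For large $T$, it follows that

$$
\sum_j\hat m_j\le\sum_jm_j,\qquad\|\widehat\Delta-\Delta^*\|^2\le Cn\log T. \tag{9}
$$

*Step 2: the curves.* Put $K=\bar m^p$ and $F^*_z=\sum_jf^*_{z_jj}$. Call a label vector *large* if at least $\pi_0n/K$ subjects carry it. Apply Lemma 4, Hoeffding's inequality, and a union bound over the $e^{o(n)}$ candidates. With probability at least $1-e^{-cn}$, every candidate $G$ and every large $z$ satisfy

$$
\sum_{i:z_i=z}\min_{z'}\|M_i(G_{z'}-F_z^*)(X_i)\|^2\ge cnT\min_{z'}|G_{z'}-F_z^*|_\circ^2 .
$$

Taking $G=\widehat G$ and using (9), we get $\min_{z'}|\widehat G_{z'}-F_z^*|_\circ^2\le C(\log T)/T$ for every large $z$.

By (C4), every label on every covariate occurs in a large vector. So each $f^*_{kj}$ has a fitted curve within squared $L_2$ distance $C(\log T)/T$, modulo $\mathcal P_{q_j}$. By (C1), different true curves require different fitted curves. Thus $\hat m_j\ge m_j$, and (9) forces equality for all $j$.

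The spline inequalities now show that, after reordering, the fitted curves have the form

$$
f_{kj}+u_{kj}+Q_{kj},\qquad Q_{kj}\in\mathcal P_{q_j},\qquad T\|u_{kj}\|_\infty^2\le CJ\log T. \tag{10}
$$

*Step 3: the labels.* Let $\mathcal G$ be the nonrandom set of candidates that have the correct numbers of curves and satisfy (10). Call subject $i$ *bad* if, for some $G\in\mathcal G$, some $z'$ with $z_1'\ne z_{i1}$ fits its data at least as well as $z_i$. On the events of Steps 1 and 2, every subject misclassified on covariate 1 is bad.

Fix $G\in\mathcal G$ and such a $z'$, and put

$$
A=M_i(F_{z_i}-G_{z'})(X_i),\qquad B=M_i(F_{z_i}-G_{z_i})(X_i).
$$

The vector $z'$ fits at least as well as $z_i$ exactly when $2\varepsilon_i'(A-B)\le\|B\|^2-\|A\|^2$. Since $\|A-B\|\le\|A\|+\|B\|$, this event has conditional probability at most

$$
\exp\{-(\|A\|-\|B\|)_+^2/8\sigma^2\}.
$$

Let $D=F_{z_i}-F_{z'}$. By (10), $\|A\|-\|B\|\ge\|M_iD(X_i)\|-C(J\log T)^{1/2}$. For $0<\eta<1$, therefore,

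$$
(\|A\|-\|B\|)_+^2\ge(1-\eta)\|M_iD(X_i)\|^2-C\eta^{-1}J\log T .
$$

Apply Lemma 3 with $\theta=(1-\eta)/(8\sigma^2)$, and sum over the $e^{O(J\log T)}$ pairs $(G,z')$. By (5),

$$
P(i\text{ is bad})\le\exp\{-(1-\eta)^{1/(\kappa+1)}I_n+o(I_n)\}.
$$

The exceptional probability $e^{-cn}$ from Steps 1 and 2 is negligible, since $I_n=o(n)$. As $\eta$ is arbitrary, the bound on the expected loss follows.

Markov's inequality gives $P(\widehat\Omega_1\ne\Omega_1)\le ne^{-(1-o(1))I_n}$, which tends to zero if $T\ge(1+\epsilon)T^*$. Finally, $T=O(T^*)$ implies $J\log T=o(\log n)$ by (5), which gives the operation count. The random effects were removed by $M_i$ and played no part. ∎

**Proof of Theorem 3.** For $x_0\in[0,1]$ and $0<\delta\le1$, let $U=[x_0-\delta,x_0+\delta]\cap[0,1]$. Let $A_i$ be the event that $X_{i1}(s)\in U$ for all $s\le L$.

Apply Lemma 2 with Lebesgue measure and $W=N\operatorname{dist}(\cdot,U)$. A test function supported in $U$ gives $\lambda\le C/\delta^2$ for every $N$. Letting $N\to\infty$ and using continuity of the paths, we obtain

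$$
P(A_i)\ge\exp(-C_1L/\delta^2).
$$

Choose $\delta^2=3C_1L/\log n$. Then $\delta\to0$ and $P(A_i)\ge n^{-1/3}$.

In case (a), take $(d,x_0)$ with $\kappa(d,x_0)=\kappa$, and let $Q$ be the Taylor polynomial of $d$ at $x_0$ of degree $q-1$. On $A_i$, whatever the visit times,

$$
\sum_t(d-Q)(X_{it1})^2\le CT\delta^{2\kappa}\le C'c_0\log n .
$$

In case (b), take $x_0$ in the interior of the interval on which $d$ equals some $Q\in\mathcal P_q$. The sum is then zero on $A_i$ for large $n$.

Use the prior from the proof of Theorem 1, with the pair of labels that defines $d$. Bound (8) is conditional on the paths, so it remains valid, with $Q$ in place of $Q_h$ and $\eta=1$. In case (b), and in case (a) with $c_0$ small, each free subject has conditional Bayes error at least $cn^{-1/3}$ on $A_i$. The events $A_i$ are independent. Hence the average probability of exact recovery is at most

$$
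E\prod_{i\text{ free}}\big(1-cn^{-1/3}\mathbf 1_{A_i}\big)\le(1-cn^{-2/3})^{n'}\to0 .\qquad∎
$$
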